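\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\oS}{\overline{\mathcal{S}}}
\newcommand{\F}{\mathbb{F}}

\title{A Short Proof of the Optimal Key Rate\\ of Weakly Secure Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weakly secure summation, a server must recover the sum of $K$ independent uniform inputs over a finite field with no error. Two subset-closed families are given. When the server colludes with any set of users from one family, it must learn nothing about any set of inputs from the other, beyond what the sum and the colluders' data imply. Li, Zhao, and Sun determined the least amount of key per input symbol for this task, assuming that some input is protected and that at most $K-2$ users collude. We give a short, self-contained proof of their theorem under the same assumptions. The proof shows that the optimal key rate is the value of one linear program in user weights. The converse reads the weights off the server's uncertainty about the inputs, and one explicit Reed--Solomon scheme replaces the four schemes of the original proof. The cases of the theorem appear only when the program is evaluated.
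\end{abstract}

\section{Introduction}

This work concerns secure summation \cite{ZS}, in which each of $K$ users combines an input $W_k$ with a key $Z_k$ and sends one message to a server that wants $W_1+\cdots+W_K$. If all inputs are to be hidden, the users need $K-1$ key symbols in total per input symbol \cite{ZS}. Li, Zhao, and Sun \cite{LZS} asked how much key can be saved when only prescribed sets of inputs are protected, against prescribed sets of colluding users. Their answer (Theorem~\ref{thm:main} below) is an integer in some cases, and an integer plus the value of a linear program in the others.

The proof in \cite{LZS} follows these cases. Its converse uses four lemmas on the entropies of messages and keys, treats explicitly and implicitly protected users separately, and ends in two bounds. Its achievability uses three random constructions, each justified by the Schwartz--Zippel lemma, and a fourth scheme quoted from \cite{ZS}. Later work adapts this approach to hierarchical, decentralized, and multi-server networks \cite{Hier,Dec,Multi}. We know of no proof of the theorem that is simpler than the original one.

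The contribution of this work is a proof of the whole theorem with one converse and one scheme. Give weight $1$ to every protected user. Require that the users outside a protected set and a colluding set, if there are any, have total weight at least $1$. We show that the optimal key rate is the largest weight of such a union, minimized over the weights (Theorem~\ref{thm:lp}). For the converse, the weights measure the server's uncertainty about the inputs, so key entropies enter only once and implicit protection needs no separate argument. For achievability, each user owns coordinates of a random Reed--Solomon codeword in proportion to its weight, and its key is its contribution to the parity checks. We use only basic properties of entropy, the invertibility of Vandermonde matrices, and the fact that a feasible, bounded, rational linear program has a rational optimal point. Section~\ref{sec:disc} records which ideas come from earlier work.

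\section{Problem Statement and Definitions}

The model is that of \cite{LZS}. Let $K\ge2$ and $[k]\triangleq\{1,\dots,k\}$, with $[0]=\emptyset$. For $\cA\subseteq[K]$ we write $W_\cA\triangleq(W_k)_{k\in\cA}$, and similarly for other variables. For a real vector $\lambda$ we write $\lambda(\cA)\triangleq\sum_{k\in\cA}\lambda_k$. Entropies are in $q$-ary units.

The inputs $W_1,\dots,W_K$ are independent and uniform on $\F_q^L$. The key tuple $Z_{[K]}$ is independent of $W_{[K]}$ and is a function of a source key $Z_\Sigma$ with values in $\F_q^{L_{Z_\Sigma}}$. The message $X_k$ of User $k$ is a function of $(W_k,Z_k)$. Put $X\triangleq X_{[K]}$ and $W_\Sigma\triangleq\sum_{k\in[K]}W_k$.

We are given security input sets $\cS_1,\dots,\cS_M\subseteq[K]$ and colluding user sets $\cT_1,\dots,\cT_N\subseteq[K]$. Both families are monotone, that is, closed under taking subsets. As in \cite{LZS}, we assume
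\begin{equation}\label{eq:assume}
\cE\triangleq\bigcup_{m\in[M]}\cS_m\neq\emptyset,\qquad |\cT_n|\le K-2\quad\forall n\in[N].
\end{equation}
A scheme has to satisfy
\begin{align}
\text{[Correctness]}\quad & H(W_\Sigma\mid X)=0,\label{eq:corr}\\
\text{[Security]}\quad & I(W_{\cS_m};X\mid W_\Sigma,W_{\cT_n},Z_{\cT_n})=0\quad\forall m\in[M],\ n\in[N].\label{eq:sec}
\end{align}
Its key rate is $R_{Z_\Sigma}\triangleq L_{Z_\Sigma}/L$. The optimal key rate $R^*_{Z_\Sigma}$ is the infimum of $R_{Z_\Sigma}$ over all $L$ and all such schemes.

\subsection{Auxiliary Definitions}

The first definition collects the quantities in which the theorem of \cite{LZS} is stated.

\begin{definition}[Parameters $\oS$, $a^*$, $\cQ$ \cite{LZS}]
The total security input set is
\[
\oS\triangleq\cE\cup\big\{u\in[K]:\ \cS_m\cup\cT_n=[K]\setminus\{u\}\text{ for some }m,n\big\}.
\]
Further,
\[
\cA_{m,n}\triangleq(\cS_m\cup\cT_n)\cap\oS,\qquad
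a^*\triangleq\max_{m,n}|\cA_{m,n}|,\qquad
\cQ\triangleq\bigcup_{m,n:\,|\cA_{m,n}|=a^*}(\cS_m\cup\cT_n).
\]
\end{definition}

Our converse and our scheme use the next two definitions instead.

\begin{definition}[Split]
A split is a partition $(\cS,\cT,\cU)$ of $[K]$ in which $\cS$ is a security input set, $\cT$ is a colluding user set, and $\cU\neq\emptyset$. The sets $\cS$ and $\cT$ may be empty.
\end{definition}

By monotonicity, a pair $(m,n)$ with $\cS_m\cup\cT_n\ne[K]$ gives a split with $\cS=\cS_m\setminus\cT_n$ and $\cT=\cT_n$. Every split arises in this way.

\begin{definition}[Admissible Weights and Their Cost]\label{def:w}
A vector $\lambda\in\mathbb{R}_{\ge0}^K$ is admissible if $\lambda_k=1$ for all $k\in\cE$ and $\lambda(\cU)\ge1$ for all splits $(\cS,\cT,\cU)$. Its cost, and the minimum cost, are
\[
c(\lambda)\triangleq\max_{\text{splits }(\cS,\cT,\cU)}\lambda(\cS\cup\cT),\qquad
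c^*\triangleq\min_{\lambda\text{ admissible}}c(\lambda).
\]
\end{definition}

The all-one vector is admissible, and $c^*$ is the value of a linear program with integer coefficients. So the minimum is attained at a rational $\lambda$. The following instance, Example~2 of \cite{LZS}, will serve as an illustration. The general proof does not depend on it.

\begin{example}\label{ex}
Let $K=5$. The security input sets are $\emptyset,\{1\},\{2\}$, and the colluding user sets are the subsets of $\{1,3\}$, $\{2,4\}$, and $\{2,5\}$.
\end{example}

Here $\lambda\ge0$ is admissible if and only if $\lambda_1=\lambda_2=1$ and any two of $\lambda_3,\lambda_4,\lambda_5$ add up to at least $1$. Its cost is $2+\max(\lambda_3,\lambda_4,\lambda_5)$. Thus $c^*=5/2$, attained at $(1,1,\frac12,\frac12,\frac12)$.

\subsection{Security in Terms of Splits}

Both halves of the proof use a form of (\ref{eq:sec}) that does not mention the sum.

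\begin{lemma}\label{lem:split}
Suppose (\ref{eq:corr}) holds. Then (\ref{eq:sec}) holds if and only if
\begin{equation}\label{eq:split}
I(W_\cS;X,W_\cT,Z_\cT)=0\quad\text{for every split }(\cS,\cT,\cU).
\end{equation}
\end{lemma}

\begin{proof}
Fix a split. Since $\cU\ne\emptyset$, the sum $W_\Sigma$ is uniform given $(W_\cS,W_\cT,Z_\cT)$. Hence $W_\cS$ is independent of $(W_\Sigma,W_\cT,Z_\cT)$. As $X$ determines $W_\Sigma$, the chain rule gives
\[
I(W_\cS;X,W_\cT,Z_\cT)=I(W_\cS;X\mid W_\Sigma,W_\cT,Z_\cT).
\]
So (\ref{eq:split}) is (\ref{eq:sec}) restricted to the pairs $(\cS,\cT)$ of splits. Now take any pair $(m,n)$. Let $\cS=\cS_m\setminus\cT_n$, and delete one element from $\cS$ if $\cS_m\cup\cT_n=[K]$. Then $\cS$ and $\cT_n$ are the first two parts of a split, and $W_{\cS_m}$ is a function of $(W_\cS,W_\Sigma,W_{\cT_n})$. So the constraint for this split implies the constraint for $(m,n)$.
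\end{proof}

\section{Result}

\begin{theorem}[Li, Zhao, and Sun \cite{LZS}]\label{thm:main}
For $K\ge2$, any finite field $\F_q$, and any monotone families $(\cS_m)_{m\in[M]}$, $(\cT_n)_{n\in[N]}$ that satisfy (\ref{eq:assume}),
\[
R^*_{Z_\Sigma}=
\begin{cases}
a^*+b^* & \text{if } a^*\le K-1,\ a^*=|\oS|,\text{ and }|\cQ|=K,\\
\min(a^*,K-1) & \text{otherwise,}
\end{cases}
\]
where $b^*$ is the value of the following program in the variables $b_k\ge0$, $k\in[K]\setminus\oS$:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimize}\quad & \max_{m,n:\,|\cA_{m,n}|=a^*} b(\cT_n\setminus\oS)\\
\text{subject to}\quad & b\big([K]\setminus(\cS_m\cup\cT_n)\big)\ge1\quad\text{whenever }|\cA_{m,n}|=a^*.
\end{aligned}
\end{equation}
\end{theorem}

We obtain it from a statement without cases, which is proved in Sections~\ref{sec:conv} and~\ref{sec:ach}.

\begin{theorem}\label{thm:lp}
Under the assumptions of Theorem~\ref{thm:main}, $R^*_{Z_\Sigma}=c^*$.
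\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:lp}]
We evaluate $c^*$. If $u\in\oS\setminus\cE$, then some split has $\cU=\{u\}$. So every admissible $\lambda$ is at least $1$ on $\oS$, and the indicator vector of $\oS$ is optimal whenever it is admissible.

If some union $\cS_m\cup\cT_n$ is $[K]$, then by monotonicity every set of $K-1$ users is such a union. Hence $\oS=[K]$, $a^*=K$, and the all-one vector gives $c^*=K-1$. From now on no union is $[K]$, so every pair $(m,n)$ gives a split and $a^*\le K-1$.

If $a^*<|\oS|$, then $\cU$ meets $\oS$ in every split. The indicator of $\oS$ is admissible, and $c^*=a^*$.

Let $a^*=|\oS|$. The pairs in (\ref{eq:lp}) then give exactly the splits with $\cU\cap\oS=\emptyset$, which we call full. In a full split, $\cS\cup\cT$ is the disjoint union of $\oS$ and $\cT\setminus\oS$. Any admissible $\lambda$ restricts to a feasible point of (\ref{eq:lp}), so $c^*\ge a^*+b^*$.

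For the reverse inequality, take an optimal $b$ and scale it down, if necessary, so that the smallest $b(\cU)$ over full splits equals $1$. Say this happens at $(\cS',\cT',\cU')$. Extend $b$ to $\lambda$ by putting $1$ on $\oS$. Then $\lambda$ is admissible, because $\cU$ meets $\oS$ in every split that is not full. Since $\lambda(\cU')=1$, the quantity $\lambda(\cS\cup\cT)=\lambda([K])-\lambda(\cU)$ is largest, over all splits, at $(\cS',\cT',\cU')$. Therefore $c(\lambda)=a^*+b(\cT'\setminus\oS)\le a^*+b^*$, and $c^*=a^*+b^*$.

If moreover $|\cQ|<K$, a user outside $\cQ$ lies in $\cU$ for every full split. Its indicator is feasible in (\ref{eq:lp}) with value $0$, so $b^*=0$ and $c^*=a^*$.
\end{proof}

\section{Converse Proof of Theorem \ref{thm:lp}}\label{sec:conv}

Fix a correct and secure scheme. We measure the server's uncertainty about the inputs by
\[
h(\cA\mid\cB)\triangleq H(W_\cA\mid X,W_\cB)/L,\qquad h(\cA)\triangleq h(\cA\mid\emptyset),
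\]
and omit braces around listed users. The function $h$ obeys the chain rule, and enlarging $\cB$ cannot increase it.

\subsection{Proof of Example \ref{ex}}

We preview the argument, using Lemmas~\ref{lem:key} and~\ref{lem:unc} below. Put $\lambda_3=h(3)$, $\lambda_4=h(4\mid3)$, and $\lambda_5=h(5\mid3,4)$. The split $(\{2\},\{1,3\},\{4,5\})$ leads to
\[
\lambda_4+\lambda_5\ge h(4,5\mid1,3)\ge1,\qquad
R_{Z_\Sigma}\ge h(3)+h(1\mid3)+h(2\mid1,3)=\lambda_3+2.
\]
The splits with $\cU=\{3,5\}$ and $\cU=\{3,4\}$ likewise give $R_{Z_\Sigma}\ge\lambda_4+2$ and $R_{Z_\Sigma}\ge\lambda_5+2$. Hence $R_{Z_\Sigma}\ge5/2$.

\subsection{Proof of $R_{Z_\Sigma}\ge c^*$}

The first lemma says that the server's uncertainty cannot exceed the key size.

\begin{lemma}\label{lem:key}
Each $W_k$ is a function of $(X_k,Z_k)$. Consequently, $h(\cA)\le R_{Z_\Sigma}$ for all $\cA\subseteq[K]$.
\end{lemma}

\begin{proof}
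Fix a value of $Z_{[K]}$ that has positive probability, and suppose that under it User $k$ sends the same message for two different inputs. Set all other inputs to zero. This gives two outcomes of positive probability with the same $X$ and different sums, contrary to (\ref{eq:corr}). The first claim follows, and then $H(W_\cA\mid X)\le H(Z_\cA)\le H(Z_\Sigma)\le L_{Z_\Sigma}$.
\end{proof}

The second lemma says how much uncertainty security forces.

\begin{lemma}\label{lem:unc}
Every split satisfies $h(\cS\mid\cT)=|\cS|$. If $\cS\neq\emptyset$, it also satisfies $h(\cU\mid\cT)\ge1$.
\end{lemma}

\begin{proof}
By (\ref{eq:split}), $W_\cS$ is uniform given $(X,W_\cT)$, which is the first claim. If $\cS\ne\emptyset$, then $\sum_{k\in\cS}W_k$ is also uniform given $(X,W_\cT)$. By (\ref{eq:corr}), this partial sum is a function of $(X,W_\cT,W_\cU)$. Hence $H(W_\cU\mid X,W_\cT)\ge L$.
\end{proof}

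Now renumber the users so that those outside $\cE$ come first, and define
\begin{equation}\label{eq:weights}
\lambda_k\triangleq
\begin{cases}
h(k\mid[k-1]) & \text{if } k\notin\cE,\\
1 & \text{if } k\in\cE.
\end{cases}
\end{equation}
It suffices to show that every split $(\cS,\cT,\cU)$ has $\lambda(\cU)\ge1$ and $\lambda(\cS\cup\cT)\le R_{Z_\Sigma}$. Then $\lambda$ is admissible and $c^*\le c(\lambda)\le R_{Z_\Sigma}$.

First, consider $\lambda(\cU)$. The bound is clear if $\cU$ meets $\cE$, so let $\cE\subseteq\cS\cup\cT$. We may assume $\cS\neq\emptyset$, since otherwise we can move one element of $\cE$ from $\cT$ to $\cS$ and get a split with the same $\cU$. For $k\in\cU$, all users before $k$ lie outside $\cE$, and hence in $\cT\cup\cU$. Therefore, by Lemma~\ref{lem:unc},
\[
\lambda(\cU)\ge\sum_{k\in\cU}h\big(k\mid\cT\cup(\cU\cap[k-1])\big)=h(\cU\mid\cT)\ge1.
\]

Second, consider $\lambda(\cS\cup\cT)$. Every $k\in\cT$ has $\lambda_k\le h(k\mid\cT\cap[k-1])$. For $k\notin\cE$ this follows from (\ref{eq:weights}) by dropping conditioning. For $k\in\cE$ it follows from Lemma~\ref{lem:unc}, because $\{k\}$ and $\cT\cap[k-1]$ are the first two parts of a split. Summing over $k\in\cT$ gives $\lambda(\cT)\le h(\cT)$. Also $\lambda(\cS)=|\cS|=h(\cS\mid\cT)$. Therefore, by Lemma~\ref{lem:key},
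\[
\lambda(\cS\cup\cT)\le h(\cT)+h(\cS\mid\cT)=h(\cS\cup\cT)\le R_{Z_\Sigma}.
\]
This proves the converse. \qed

\section{Achievability Proof of Theorem \ref{thm:lp}}\label{sec:ach}

Let $\lambda$ be any rational admissible vector. We construct a scheme of key rate $c(\lambda)$. An optimal $\lambda$ then gives $R^*_{Z_\Sigma}\le c^*$.

\subsection{Achievable Scheme of $R_{Z_\Sigma}=c(\lambda)$}

Choose a positive integer $\ell$ such that all $\ell\lambda_k$ are integers, and define the integers
\[
p\triangleq\ell\,\lambda([K]),\qquad r\triangleq\ell\,c(\lambda).
\]
A split that attains $c(\lambda)$ shows that $p-r=\ell\,\lambda(\cU)\ge\ell$. Let $\F=\F_{q^B}$ with $q^B\ge p$. Set $L=B\ell$ and identify $\F_q^L$ with $\F^\ell$ by an $\F_q$-linear bijection. Give the users disjoint sets $\cP_k\subseteq\F$ with $|\cP_k|=\ell\lambda_k$, and let $\cP$ be their union, so that $|\cP|=p$.

Independently of the inputs, draw $(V_\alpha)_{\alpha\in\cP}\in\F^p$ uniformly from the solutions of
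\begin{equation}\label{eq:rs}
\sum_{\alpha\in\cP}V_\alpha\,\alpha^j=0,\qquad j=0,1,\dots,p-r-1,
\end{equation}
where $0^0=1$. These solutions form a (generalized) Reed--Solomon code. Any $p-r$ columns of the system form an invertible Vandermonde matrix, so any $r$ coordinates can be prescribed freely and determine the rest. In particular,
\begin{equation}\label{eq:mds}
\text{any $r$ or fewer of the $V_\alpha$ are independent and uniform on $\F$.}
\end{equation}
Let $Z_\Sigma$ consist of $r$ fixed coordinates, and set
\begin{equation}\label{eq:scheme}
Z_k=\sum_{\alpha\in\cP_k}V_\alpha\,(1,\alpha,\dots,\alpha^{\ell-1}),\qquad X_k=W_k+Z_k,\qquad k\in[K].
\end{equation}
The key rate is $Br/(B\ell)=c(\lambda)$. Since $p-r\ge\ell$, the system (\ref{eq:rs}) includes the equations for $j=0,\dots,\ell-1$, and these say that $\sum_kZ_k=0$. So $\sum_kX_k=W_\Sigma$, and the scheme is correct.

For Example~\ref{ex} with $q=7$, take $\ell=2$, so that $p=7$ and $r=5$. The symbols $V_0,\dots,V_6\in\F_7$ are uniform subject to $\sum_\alpha V_\alpha=\sum_\alpha\alpha V_\alpha=0$, and the keys are
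\begin{gather*}
Z_1=(V_0+V_1,\ V_1),\qquad Z_2=(V_2+V_3,\ 2V_2+3V_3),\\
Z_3=(V_4,\ 4V_4),\qquad Z_4=(V_5,\ 5V_5),\qquad Z_5=(V_6,\ 6V_6).
\end{gather*}

\subsection{Proof of Security}

Fix a split $(\cS,\cT,\cU)$. The users in $\cS\cup\cT$ own $\ell\,\lambda(\cS\cup\cT)\le r$ coordinates, which are independent and uniform by (\ref{eq:mds}). Each $k\in\cS$ owns exactly $\ell$ of them, and $Z_k$ is their image under an invertible Vandermonde matrix. Hence $Z_\cS$ is uniform and independent of $Z_\cT$.

The messages from $\cS$ are thus masked by their keys, and those from $\cU$ are masked by their inputs. Precisely, $X_\cS$ is a function of $(W_\cS,Z_{[K]})$, so the chain rule gives
\begin{align*}
H(X_{\cS\cup\cU}\mid W_\cS,W_\cT,Z_\cT)
&\ge H(X_\cS\mid W_\cS,W_\cT,Z_\cT)+H(X_\cU\mid W_\cS,W_\cT,Z_{[K]})\\
&=H(Z_\cS\mid Z_\cT)+H(W_\cU)=(|\cS|+|\cU|)L.
\end{align*}
This is the full length of $X_{\cS\cup\cU}$, which is therefore independent of $(W_\cS,W_\cT,Z_\cT)$. So the three variables $W_\cS$, $(W_\cT,Z_\cT)$, and $X_{\cS\cup\cU}$ are mutually independent. Since $X_\cT$ is a function of $(W_\cT,Z_\cT)$, we obtain (\ref{eq:split}), and the scheme is secure by Lemma~\ref{lem:split}. This completes the proofs of Theorems~\ref{thm:lp} and~\ref{thm:main}. \qed

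\begin{remark}
The same proof describes the individual key sizes. The weights (\ref{eq:weights}) satisfy $\lambda_k\le h(k)\le H(Z_k)/L$ by Lemmas~\ref{lem:key} and~\ref{lem:unc}, and the scheme (\ref{eq:scheme}) has $H(Z_k)\le\lambda_kL$. A nonempty rational polyhedron contains a rational point. So, under the assumptions of Theorem~\ref{thm:main} and for rational $R,R_1,\dots,R_K$, a scheme with $R_{Z_\Sigma}\le R$ and $H(Z_k)\le R_kL$ for all $k$ exists if and only if some admissible $\lambda$ has $c(\lambda)\le R$ and $\lambda_k\le R_k$ for all $k$.
\end{remark}

\section{Discussion}\label{sec:disc}

We have reproved the theorem of Li, Zhao, and Sun by passing from schemes to weights and back. No result of \cite{LZS} is assumed, but several of its ideas are kept. These are the use of chain-rule increments as the variables of a linear program, the use of zero-sum keys whose sizes follow a solution of that program, and the reduction of security to the uniformity of $Z_\cS$ given $Z_\cT$. Our Lemma~\ref{lem:unc} is a counterpart, for inputs, of their Lemmas~2 and~3 on keys. The tight constraint that we use to evaluate $c^*$ also appears in the proof of their Lemma~5.

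The other tools are familiar too. Bounding equivocation by key size, as in Lemma~\ref{lem:key}, is Shannon's argument \cite{Shannon}. The principle that correctness alone makes inputs recoverable is known in private computation; see Lemma~1 of \cite{Sun} and the works cited there. Chou, Kliewer, and Yener \cite{CKY} express the leakage in private summation through the equivocation of the inputs. Giving a party several evaluation points according to its weight goes back to Shamir \cite{Shamir}, and the Reed--Solomon view of secret sharing to McEliece and Sarwate \cite{MS}. The map (\ref{eq:scheme}) is akin to the usual conversion of polynomial shares into additive ones. Zhang et al.\ \cite{ZWS} build zero-sum keys with one symbol per user from Vandermonde matrices.

What this work adds is the single program of Definition~\ref{def:w} and the two direct arguments that match it. In the converse, an implicitly protected user is just a constraint with $|\cU|=1$. In the scheme, the condition $\lambda(\cU)\ge1$ supplies the $\ell$ parity checks that cancel keys of unequal sizes, so no genericity argument is needed. The field is also small. For Example~\ref{ex}, any extension of $\F_q$ with at least $7$ elements suffices, whereas the construction of \cite{LZS} asks for more than $5\binom{10}{5}=1260$.

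Our converse forms new splits, such as the one with parts $\{k\}$ and $\cT\cap[k-1]$. It therefore relies on every security input set being protected against every colluding user set. It does not address the more general model proposed at the end of \cite{LZS}, in which only listed pairs are constrained.

\begin{thebibliography}{99}

\bibitem{ZS}
Y.~Zhao and H.~Sun, ``Secure summation: Capacity region, groupwise key, and feasibility,'' arXiv:2205.08458, 2022.

\bibitem{LZS}
Z.~Li, Y.~Zhao, and H.~Sun, ``Weakly secure summation with colluding users,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2023, pp.~2398--2403. Full version: arXiv:2304.09771, whose numbering we follow.

\bibitem{Hier}
Z.~Li, X.~Zhang, J.~Lv, J.~Fan, H.~Chen, and G.~Caire, ``Hierarchical secure aggregation with heterogeneous security constraints and arbitrary user collusion,'' arXiv:2507.14768, 2025.

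\bibitem{Dec}
Z.~Li, X.~Zhang, and G.~Caire, ``Optimal key rates for decentralized secure aggregation with arbitrary collusion and heterogeneous security constraints,'' arXiv:2512.16112, 2025.

\bibitem{Multi}
Z.~Li, X.~Zhang, J.~He, and G.~Caire, ``Multi-server secure aggregation with arbitrary collusion and heterogeneous security constraints,'' arXiv:2604.26391, 2026.

\bibitem{Shannon}
C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell System Technical Journal}, vol.~28, no.~4, pp.~656--715, 1949.

\bibitem{Sun}
H.~Sun, ``The capacity of interactive secure summation,'' arXiv:2610.29954, 2026.

\bibitem{CKY}
R.~A. Chou, J.~Kliewer, and A.~Yener, ``Private sum computation: Trade-offs between communication, randomness, and privacy,'' arXiv:2602.06238, 2026.

\bibitem{Shamir}
A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, no.~11, pp.~612--613, 1979.

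\bibitem{MS}
R.~J. McEliece and D.~V. Sarwate, ``On sharing secrets and Reed--Solomon codes,'' \emph{Communications of the ACM}, vol.~24, no.~9, pp.~583--584, 1981.

\bibitem{ZWS}
X.~Zhang, K.~Wan, H.~Sun, S.~Wang, M.~Ji, and G.~Caire, ``Optimal communication and key rate region for hierarchical secure aggregation with user collusion,'' arXiv:2410.14035, 2024.

\end{thebibliography}
\end{document}
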